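# Minimax Estimation of Smooth Additive Functions in High Dimensions without a Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j\in\mathbb R^d$, $j=1,\dots,n$, where the noise vectors are i.i.d. and centered. Their law is unknown, except that its $p$-th moment is bounded in every direction, for some $1<p\le2$. We estimate $f(\boldsymbol\theta)=\sum_if_i(\theta_i)$ for given components of Fourier smoothness $s>1$, with $d=\lceil n^\alpha\rceil$ and any fixed $\alpha>0$. We prove that the minimax error in probability, for the hardest such $f$, has the exact order
$$\frac{\sqrt d}{n^{1-1/p}}+\frac{d}{(n\log d)^{s/2}}\Big(1\vee\frac{n\log d}{d}\Big)^{s(1/p-1/2)}.$$
For $\alpha<1$, the finite variance assumed by Zhou, Li and Zhang (2023) therefore cannot be dropped without a polynomial loss. In higher dimensions it can: for $p<2$, the Gaussian rate holds exactly when $\alpha>1$ and $s<\alpha+2-2/p$. We also construct an example showing that, for $p<2$, no estimator based on the marginal empirical distributions attains the Gaussian rate.

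**Keywords:** bias reduction, additive function, infinite variance, minimax lower bound, high dimensional estimation

## 1. Introduction

Consider the observations
$$\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$
where both $\boldsymbol\theta\in\mathbb R^d$ and the law of the i.i.d. noise are unknown. The target is
$$f(\boldsymbol\theta)=\sum_{i=1}^df_i(\theta_i),\tag{1.2}$$
for given functions $f_i$ of smoothness $s$. Zhou, Li and Zhang (2023) correct each $f_i(\bar x_i)$ by the sample variance of the $i$-th coordinate. They bound the bias by $dn^{-(s\wedge2)/2}$ under a second moment condition, which they present as minimal, and they suggest higher order corrections of the same kind.

We determine how far that condition can be weakened. Without a variance, a single $\theta_i$ cannot be estimated at rate $n^{-1/2}$. However, noise with a bounded $p$-th moment in every direction cannot hide the means of all coordinates at once. Its tails can move $\boldsymbol\theta$ only by a bounded Euclidean distance, and the $d$ coordinates must share that distance. The cost of infinite variance thus depends on the dimension.

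**Related works:** For Gaussian noise, approximation methods and lower bounds based on two priors were developed by Lepski et al. (1999) and Cai and Low (2011). Collier and Comminges (2019) extended them to general additive functionals, and Zhou and Li (2021) treated smooth ones. Beyond the Gaussian model, Zhou et al. (2021), Koltchinskii and Li (2026), and Chang and Kuchibhotla (2026) reduce bias by higher order expansions. Their guarantees require finite variance or $\sqrt n$-consistent base estimators.

Our noise model is that of Cherapanamjeri et al. (2022), the closest work without a variance. They showed that the Euclidean rate for $\boldsymbol\theta$ itself is $\sqrt{d/n}+(d/n)^{1-1/p}$, extending the univariate bound of Devroye et al. (2016). Under finite covariance, Aden-Ali et al. (2026) showed that coordinatewise median-of-means has optimal expected $\ell_q$ loss. These results concern the mean and do not give the rate for (1.2).

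**Major contributions:** We prove a lower bound for all $1<p\le2$, $s>1$ and $d=\lceil n^\alpha\rceil$, and we construct estimators that match it, logarithms included. To our knowledge, this rate was not known for any $p<2$. We also prove a separate lower bound for estimators that use only the marginal empirical distributions. This class contains the estimator of Zhou, Li and Zhang (2023) and its coordinatewise higher order versions. For that class, the moment order $p=2$ is necessary for the Gaussian rate at every $\alpha$.

**Roadmap:** Section 2 gives the assumptions. Section 3 constructs the estimators and Section 4 bounds their error. Sections 5 and 6 contain the two lower bounds. The lemmas are proved in Section 8.

## 2. Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the coordinatewise product, and $\mathrm i=\sqrt{-1}$. The parameters $p\in(1,2]$, $s>1$ and $\alpha>0$ are fixed, $d=\lceil n^\alpha\rceil$, and $n$ is large. Constants in $\lesssim$ and $\asymp$ depend only on $(p,s,\alpha)$. The symbols $O_P$ and $o(1)$ are uniform in $f$, $\boldsymbol\theta$ and the noise law. Put
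$$\gamma=1-\frac1p,\qquad L=\log d,\qquad \eta=1\wedge\frac d{nL},\qquad v=\eta^{1-2/p},\qquad \rho=\sqrt{\frac v{nL}}.$$
The rate in the abstract is
$$r_p=\sqrt d\,n^{-\gamma}+d\rho^s.\tag{2.1}$$
If $\alpha\le1$, then $\eta\to0$ and $\rho=\eta^\gamma/\sqrt d$. If $\alpha>1$, then $\eta=1$ and $\rho=(nL)^{-1/2}$.

### 2.1. Assumptions on noise

**Assumption 1** *$\mathbb E\boldsymbol\varepsilon=0$.*

**Assumption 2** *$\mathbb E|\langle\mathbf u,\boldsymbol\varepsilon\rangle|^p\le\|\mathbf u\|^p$ for every $\mathbf u\in\mathbb R^d$.*

Let $\mathcal P_p$ be the set of laws of $\boldsymbol\theta+\boldsymbol\varepsilon$ under these assumptions, with $\boldsymbol\theta$ arbitrary. For $p=2$, Assumption 2 says that the covariance is at most $\mathbf I$. Zhou, Li and Zhang (2023) state only coordinatewise variance bounds, but their limit theorem uses the normalization of isotropic noise. Coordinatewise bounds alone allow $d$ identical noise coordinates, and hence errors of order $d/\sqrt n$.

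A multivariate Student law with more than $p$ degrees of freedom satisfies Assumption 2 after a dimension-free scaling. Independent heavy-tailed coordinates generally do not, and they form a different model.

**Lemma 1** *Under Assumptions 1–2 the following hold.*

*(a) For every matrix $\mathbf B$, $(\mathbb E\|\mathbf B\boldsymbol\varepsilon\|^p)^{1/p}\le2\|\mathbf B\|_F$.*

*(b) Let $0\le w\le1$ and $\mathbb Ew(\mathbf x)\ge1-\beta\ge1/2$. The law of $\mathbf x$ reweighted by $w$ has mean within Euclidean distance $2\beta^\gamma$ of $\boldsymbol\theta$.*

*(c) If $\bar{\boldsymbol\varepsilon}_1,\dots,\bar{\boldsymbol\varepsilon}_k$ are independent averages of $N$ noise vectors, then $\langle\mathbf u,\bar{\boldsymbol\varepsilon}_1\odot\cdots\odot\bar{\boldsymbol\varepsilon}_k\rangle$ has $L^p$ norm at most $(4N^{-\gamma})^k\|\mathbf u\|$.*

### 2.2. The function class

We use the Fourier class of Zhou, Li and Zhang (2023). Thus $\mathcal F_d^s$ consists of the functions (1.2) whose components are real and satisfy
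$$f_i(x)=\int e^{\mathrm i\zeta x}F_i(\zeta)\,d\zeta,\qquad \|f_i\|_{s,\infty,1}:=\int|F_i(\zeta)|(1\vee|\zeta|^s)\,d\zeta\le1.\tag{2.2}$$
By rescaling, any other fixed radius or known noise level changes only constants.

## 3. Construction of the estimator

Let $n_0=\lfloor n/20\rfloor$ and $K=\lceil\kappa L\rceil$, where $\kappa=\kappa(s,\alpha)\in(0,1]$ is chosen in Section 4. Every step below uses fresh observations. To *draw through the filter* $A\subset\mathbb R^d$ means to scan the sample and discard observations outside $A$, until the required number has been kept. If the sample runs out, the estimator returns zero.

### 3.1. The case $\alpha\le1$

If $s>2$, we use the estimator for $s=2$. Let therefore $s\le2$, and obtain $g_i$ by restricting the integral for $f_i$ in (2.2) to $|\zeta|\le1/\rho$. Then
$$\|f_i-g_i\|_\infty\le\rho^s,\qquad\|g_i'\|_\infty\le1,\qquad\|g_i''\|_\infty\le\rho^{s-2}.\tag{3.1}$$
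For any $t_i$, Taylor's formula reads
$$g_i(z)=g_i(t_i)+g_i'(t_i)(z-t_i)+\int g_i''(\tau)(z-\tau)\big[1\{\tau<z\}-1\{\tau<t_i\}\big]d\tau.\tag{3.2}$$
The only nonlinear factor in $z$ is an indicator. The next lemma estimates it with small bias.

**Lemma 2** *There are an absolute constant $C_0\ge2$ and explicit smooth functions $\Psi:\mathbb R^{5K}\to\mathbb R$, with $|\partial_l^k\Psi|\le C_0^K$ for all $l$ and $k=0,1,2$, that have the following property. If $y_1,\dots,y_{5K}$ are i.i.d. copies of a square integrable variable $y$, then $q=\mathbb E\Psi(y_1,\dots,y_{5K})$ lies in $[0,1]$. If also $\mathbb Ey\ne0$, then*
$$|q-1\{\mathbb Ey>0\}|\le80\Big(\frac{1+\mathbb Ey^2}{K|\mathbb Ey|}\Big)^3.$$

Put $B=\sqrt d\,\eta^{-1/p}$, $a=K\rho$ and $A=\{\mathbf x:\|\mathbf x-\mathbf x_1\|\le2B\}$. Drawing through $A$, compute:

- the coordinatewise median $\mathbf t$ of three means of $n_0$ observations;
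- further means $\mathbf y_1,\dots,\mathbf y_{5K}$, each of $b=\lfloor n_0/(5K)\rfloor$ observations.

Let $\Psi_i(\tau)=\Psi\big((y_{1,i}-\tau)/a,\dots,(y_{5K,i}-\tau)/a\big)$, and define the affine functions
$$\ell_i(z)=g_i(t_i)+g_i'(t_i)(z-t_i)+\int_{t_i-a}^{t_i+a}g_i''(\tau)(z-\tau)\big[\Psi_i(\tau)-1\{\tau<t_i\}\big]d\tau.\tag{3.3}$$
With $\bar{\mathbf x}$ the mean of $n_0$ unfiltered observations, the estimator is
$$\hat f=\sum_i\ell_i(\bar x_i).\tag{3.4}$$

### 3.2. The case $\alpha>1$

We start from a pilot that has Gaussian accuracy in every coordinate, up to a vector of bounded length.

**Lemma 3** *There are an absolute constant $C_1\ge1$ and an estimator $\mathbf t$ based on $2n_0$ observations such that, with $D=C_1\sqrt{L/n}$ and with probability $1-o(1)$,*
$$\boldsymbol\theta-\mathbf t=D\mathbf h+\mathbf h'\quad\text{for some }\|\mathbf h\|_\infty\le1,\ \|\mathbf h'\|\le C_1.\tag{3.5}$$

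We estimate the powers of $\mathbf h$ recursively. Let $\mathbf u_0=(1,\dots,1)$. For $k=1,\dots,K$, let $\mathbf y_k$ be the mean of $\lfloor n_0/K\rfloor$ observations drawn through
$$A_k=\{\mathbf x:\|\mathbf u_{k-1}\odot(\mathbf x-\mathbf t)\|\le(4+2C_1)\|\mathbf u_{k-1}\|\}.$$
Obtain $\mathbf u_k$ by clipping each coordinate of $\mathbf u_{k-1}\odot(\mathbf y_k-\mathbf t)/D$ to $[-\sqrt{d/n},\sqrt{d/n}]$.

Put $m=\lceil s\rceil-1$, $R=K/(3D)$ and
$$c_{ik}=\int\big[1\{|\zeta|\le R\}-1\{k\le m\}\big]\frac{(\mathrm i\zeta D)^k}{k!}e^{\mathrm i\zeta t_i}F_i(\zeta)\,d\zeta.$$
Let $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_m$ be unfiltered means of $\lfloor n_0/m\rfloor$ observations each. The estimator is
$$\hat f=\sum_i\sum_{k=0}^m\frac{f_i^{(k)}(t_i)}{k!}\prod_{l=1}^k(\bar x_{l,i}-t_i)+\sum_i\sum_{k=0}^Kc_{ik}u_{k,i}.\tag{3.6}$$

**Remark 4** *Several ingredients come from earlier work. Euclidean pruning and Lemma 1(a,b) follow Cherapanamjeri et al. (2022). The first sum in (3.6) is a split-sample Taylor estimator, as in Koltchinskii and Li (2026). Lemma 2 was suggested by the quantum mean test of Kothari and O'Donnell (2023), whose encoding of observations as complex phases we use. Lemma 3 combines a separation argument of the type in Maurey (1974) with the selection rule of Yatracos (1985).*

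## 4. Bias reduction

**Theorem 5** *Let $1<p\le2$, $s>1$, $\alpha>0$ and $d=\lceil n^\alpha\rceil$. For sufficiently small $\kappa$, the estimator of Section 3 satisfies*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F_d^s}\ \sup_{P\in\mathcal P_p}\mathbb P\big(|\hat f-f(\boldsymbol\theta)|>Cr_p\big)=0.$$

**Remark 6** *Pruning by the Euclidean norm controls only the average variance of the coordinates, and polynomials of degree $K$ can blow up on the atypical ones. In (3.4), this is prevented by the property $q\in[0,1]$. In (3.6), it is prevented by adapting each filter to the current product. The estimator (3.6) does not depend on $p$, but its pilot takes exponential time.*

**Proof** We check below that, outside an initial event of probability $o(1)$, each filter accepts an observation with conditional probability at least $1/2$. At most $n/4+1$ observations are kept, so the sample runs out with probability $o(1)$. We may therefore work with an infinite sample. Given the past, the observations drawn through a filter $A$ are then i.i.d. from $P(\cdot\mid A)$.

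**Case $\alpha\le1$.** For $s>2$ we have $\mathcal F_d^s\subset\mathcal F_d^2$ and $d\rho^2=\eta^{2\gamma}\le(d/n)^\gamma\le\sqrt d\,n^{-\gamma}$. It thus suffices to treat $s\le2$. Choose $\kappa$ so that $\kappa\log C_0\le\frac1{16}\wedge\frac{s-1}4$.

*Step 1: the filtered law.* By Lemma 1(a), $\mathbb P(\|\boldsymbol\varepsilon\|>B)\le4\eta\to0$. Condition on a value of $\mathbf x_1$ with $\|\mathbf x_1-\boldsymbol\theta\|\le B$. Then $P(A^c)\le4\eta$, and $\|\mathbf x-\boldsymbol\theta\|\le3B$ on $A$.

Let $Q=P(\cdot\mid A)$ have mean $\boldsymbol\vartheta$ and covariance $\boldsymbol\Sigma$, and put $\boldsymbol\Delta=\boldsymbol\theta-\boldsymbol\vartheta$. For an orthogonal projection $\boldsymbol\Pi$ of rank $k$, Lemma 1(a) gives
$$\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Sigma)\le\mathbb E_Q\|\boldsymbol\Pi(\mathbf x-\boldsymbol\theta)\|^2\lesssim B^{2-p}k^{p/2}.$$
The $k$-th largest eigenvalue of $\boldsymbol\Sigma$ is therefore $\lesssim v(d/k)^{1-p/2}$. Since $p>1$, the squared eigenvalues sum to $O(dv^2)$. With $\lambda_i=1+\Sigma_{ii}/v$, these bounds and Lemma 1(b) give
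$$\|\boldsymbol\Sigma\|_{\rm op}\lesssim v\sqrt d,\qquad\operatorname{tr}\boldsymbol\Sigma\lesssim dv,\qquad\sum_i\lambda_i^2\lesssim d,\qquad\|\boldsymbol\Delta\|^2\lesssim d\rho^2.\tag{4.1}$$

*Step 2: the bias.* Each of the three means that define $t_i$ has variance $\lesssim\lambda_iv/n\asymp\lambda_ia\rho$. Their median can deviate only if two of them do. Hence $\mathbb P(|t_i-\vartheta_i|>x)\lesssim\lambda_i^2a^2\rho^2/x^4$, and
$$\mathbb E\big[(t_i-\vartheta_i)^2;\,|t_i-\vartheta_i|>a\big]\lesssim\lambda_i^2\rho^2,\qquad\mathbb E\|\boldsymbol\theta-\mathbf t\|^2\lesssim da^2.\tag{4.2}$$
Let $q_i(\tau)=\mathbb E\Psi_i(\tau)$ and $\mathcal B_i=\mathbb E[\ell_i(\theta_i)\mid\mathbf t]-g_i(\theta_i)$.

Suppose first that $|t_i-\vartheta_i|\le a$. By (3.2) and (3.3),
$$\mathcal B_i=\int_{t_i-a}^{t_i+a}g_i''(\tau)(\theta_i-\tau)\big[q_i(\tau)-1\{\tau<\vartheta_i\}\big]d\tau-\int_{\vartheta_i}^{\theta_i}g_i''(\tau)(\theta_i-\tau)\,d\tau.$$
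For $\tau$ in the first integral, let $y=(y_{1,i}-\tau)/a$. Then $K|\mathbb Ey|=|\vartheta_i-\tau|/\rho$. Also $1+\mathbb Ey^2\lesssim\lambda_i$, because $ba^2\asymp v$ and $|\vartheta_i-\tau|\le2a$. Lemma 2 yields
$$|\mathcal B_i|\lesssim\rho^{s-2}\Big[\int(|\Delta_i|+|x|)\Big(1\wedge\frac{\lambda_i\rho}{|x|}\Big)^3dx+\Delta_i^2\Big]\lesssim\rho^{s-2}(\lambda_i^2\rho^2+\Delta_i^2).$$
If instead $|t_i-\vartheta_i|>a$, the bound $0\le q_i\le1$ gives
$$|\mathcal B_i|\le\rho^{s-2}\big[(\theta_i-t_i)^2+2a(|\theta_i-t_i|+a)\big]\lesssim\rho^{s-2}\big[(t_i-\vartheta_i)^2+\Delta_i^2\big].$$
By (4.1) and (4.2), $\mathbb E\sum_i|\mathcal B_i|\lesssim d\rho^s$.

*Step 3: the fluctuation given $\mathbf t$.* Let $\phi_i$ be the integral in (3.3) at $z=\theta_i$, viewed as a function of $y_{1,i},\dots,y_{5K,i}$. For $k=0,1,2$,
$$|\partial_l^k\phi_i|\lesssim C_0^K\rho^{s-2}a^{1-k}(|\theta_i-t_i|+a).$$
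Let $I=\{i:|\theta_i-t_i|\le ad^{1/8}\}$. By (4.2),
$$\sum_{i\notin I}\|\phi_i\|_\infty\lesssim C_0^K\rho^{s-2}d^{-1/8}\|\boldsymbol\theta-\mathbf t\|^2=O_P(C_0^KK^2d^{7/8}\rho^s).$$
For $i\in I$ we have $|\partial_l^k\phi_i|\lesssim Ha^{-k}$, where $H=C_0^KK^2d^{1/8}\rho^s$.

Put $S=\sum_{i\in I}\phi_i$. Write the $j$-th observation entering the block means as $\boldsymbol\vartheta+\mathbf z_j$, and obtain $S_j$ from $S$ by setting $\mathbf z_j=0$. Taylor's formula gives
$$|S-S_j-\langle\mathbf u,\mathbf z_j\rangle|\lesssim H\|\mathbf z_j\|^2/(ab)^2,$$
where $\mathbf u$ is independent of $\mathbf z_j$ and $\|\mathbf u\|^2\lesssim dH^2/(ab)^2$. We have $(ab)^2\asymp nv/L$ and $B^2=nLv$. Since $\|\mathbf z_j\|\le4B$, we also have $\mathbb E\|\mathbf z_j\|^4\lesssim nLdv^2$. The Efron–Stein inequality and (4.1) now give
$$\operatorname{Var}(S\mid\mathbf t)\le\sum_j\mathbb E[(S-S_j)^2\mid\mathbf t]\lesssim nH^2\Big[\frac{d^{3/2}v}{(ab)^2}+\frac{nLdv^2}{(ab)^4}\Big]\lesssim H^2(Ld^{3/2}+L^3d).$$
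Thus $\sum_i\ell_i(\theta_i)$ differs from its conditional mean by $O_P(C_0^KL^3d^{7/8}\rho^s)$. This is $O_P(d\rho^s)$, because $C_0^K\lesssim d^{1/16}$.

*Step 4: the unfiltered mean.* The slope of $\ell_i$ has absolute value at most $1+4KC_0^K\rho^{s-1}$. This is at most $2$, by $\rho\le d^{-1/2}$ and the choice of $\kappa$. Lemma 1(c) gives $\hat f-\sum_i\ell_i(\theta_i)=O_P(\sqrt d\,n^{-\gamma})$. Together with Steps 2 and 3 and (3.1), this proves the first case.

**Case $\alpha>1$.** Condition on a pilot satisfying (3.5), and put $\boldsymbol\delta=\boldsymbol\theta-\mathbf t$. Then $\|\boldsymbol\delta\|_\infty\le2C_1$, so Lemma 1(a) gives $P(A_k)\ge1/2$. Define the Taylor remainders
$$G_i(z)=f_i(t_i+z)-\sum_{k\le m}f_i^{(k)}(t_i)z^k/k!.$$

In the first sum of (3.6), substitute $\bar{\mathbf x}_l-\mathbf t=\boldsymbol\delta+\bar{\boldsymbol\varepsilon}_l$. The terms without noise add up to $f(\boldsymbol\theta)-\sum_iG_i(\delta_i)$. There are boundedly many other terms, each of the form in Lemma 1(c) with $k\ge1$ and $\|\mathbf u\|_\infty\lesssim1$. They contribute $O_P(\sqrt d\,n^{-\gamma})$.

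It remains to compare the second sum with $\sum_iG_i(\delta_i)$. From (2.2), $|G_i'(z)|\le2|z|^{s-1}$. Consequently
$$\sum_i|G_i(\delta_i)-G_i(Dh_i)|\lesssim\sum_i\big(D^{s-1}|h_i'|+|h_i'|^s\big)\lesssim\sqrt d\,D^{s-1}+d^{1-s/2}+1\lesssim r_p,$$
since $d/n$ grows as a power of $n$.

For $|z|\le1$, split the Fourier integral at $|\zeta|=R$ and expand the low frequencies to degree $K$. This gives
$$\Big|G_i(Dz)-\sum_{k=0}^Kc_{ik}z^k\Big|\le R^{-s}+R^{-s}\frac{(RD)^{K+1}}{(K+1)!}\le2R^{-s}\asymp\rho^s.$$
On the support of the integrand defining $c_{ik}$ we have $|\zeta|^{k-s}\le R^{k-s}$. Hence $|c_{ik}|\le R^{-s}(RD)^k/k!$. We now use the following lemma.

**Lemma 7** *Let $\alpha>1$ and condition on a pilot satisfying (3.5). There is an absolute constant $C_3\ge1$ such that, for every $k\le K$ and every fixed $\mathbf c$ with $\|\mathbf c\|_\infty\le1$,*
$$\mathbb E|\langle\mathbf c,\mathbf u_k-\mathbf h^{\odot k}\rangle|\le C_3^k\sqrt{nd}.$$

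It follows that
$$\mathbb E\Big|\sum_{i,k}c_{ik}(u_{k,i}-h_i^k)\Big|\le R^{-s}(eC_3)^K\sqrt{nd}\lesssim d\rho^s,$$
provided $\kappa\log(eC_3)\le(1-1/\alpha)/2$. Adding the four errors completes the proof. ■

## 5. Minimax lower bound

**Theorem 8** *Let $1<p\le2$, $s>1$, $\alpha>0$ and $d=\lceil n^\alpha\rceil$. There is $c>0$ such that, for every large $n$, some $f\in\mathcal F_d^s$ with identical components satisfies*
$$\inf_T\sup_{P\in\mathcal P_p}\mathbb P\big(|T-f(\boldsymbol\theta)|\ge cr_p\big)\ge\frac14,$$
*where the infimum is over all estimators. The supremum may be restricted to $\|\nabla f(\boldsymbol\theta)\|\ge c\sqrt d$. For $p=2$, it may be further restricted to $\mathcal N(0,\mathbf I)$ noise.*

By Theorems 5 and 8, $r_p$ is the minimax rate over $\mathcal P_p$, and $r_2$ is also the minimax rate under Gaussian noise.

**Corollary 9** *In the setting of Theorem 8:*

*(i) The minimax rate is $\sqrt d\,n^{-\gamma}$ if and only if*
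$$s\ge\begin{cases}\dfrac{\alpha+2\gamma}{\alpha+2\gamma(1-\alpha)},&\alpha\le1,\\[2mm]\alpha+2\gamma,&\alpha>1.\end{cases}$$

*(ii) For $p<2$, $r_p\asymp r_2$ if and only if $\alpha>1$ and $s<\alpha+2\gamma$. If $p<2$ and $\alpha<1$, then $r_p/r_2$ grows at least as a power of $n$.*

**Remark 10** *If $\alpha\ge s$, every $p>1$ suffices for the Gaussian rate. At $p=2$, the threshold in (i) is $s\ge1+\alpha$. So the smoothness condition questioned in Remark 7 of Zhou, Li and Zhang (2023) is needed for the rate $\sqrt{d/n}$, up to its endpoint. That Gaussian special case follows the method of Lepski et al. (1999) and Collier and Comminges (2019). For $p<2$ and $\alpha\le1$, we place such a Gaussian problem inside about $d/\log d$ rare and large observations.*

**Proof** [Proof of Theorem 8] We use the usual reduction to testing. Suppose that two priors each give probability at least $1-\delta$ to admissible laws satisfying $f(\boldsymbol\theta)\ge M+r$ and $f(\boldsymbol\theta)\le M-r$, respectively. Let the induced laws of the data be at total variation distance $\mathrm{TV}$. Testing whether $T>M$ shows that
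$$\sup_P\mathbb P(|T-f(\boldsymbol\theta)|\ge r)\ge(1-\mathrm{TV})/2-\delta.\tag{5.1}$$

*The priors.* The density $\varphi(u)\propto(\sin(u/4)/u)^4$ has finite variance, and its characteristic function $\hat\varphi$ vanishes outside $[-1,1]$. Therefore $\pi_\pm(u)=\varphi(u)(1\pm\cos2u)$ are even probability densities with finite variance.

Set $\beta=\eta$ if $p<2$ and $\beta=1$ if $p=2$. Let $N=\lceil2\beta n\rceil$. Draw $U_1,\dots,U_d$ independently, all from $\pi_+$ or all from $\pi_-$, and put $\mu_i=U_i/(2\sqrt{NL})$. Given $\boldsymbol\mu$, let
$$\mathbf x=c_0\beta^{-1/p}\xi\,(\boldsymbol\mu+\mathbf z),\qquad\xi\sim\mathrm{Bernoulli}(\beta),\quad\mathbf z\sim\mathcal N(0,\mathbf I),$$
with $\xi$ and $\mathbf z$ independent.

If $\beta=1$, take $c_0=1$. The noise is then standard Gaussian, which is admissible. If $\beta<1$, then $NL\ge2d$. By the law of large numbers, $\|\boldsymbol\mu\|\le C$ with probability $1-o(1)$, for an absolute constant $C$. For a unit vector $\mathbf u$, the $L^p$ norm of $\langle\mathbf u,\mathbf x-\boldsymbol\theta\rangle$ is at most $2c_0(\|\boldsymbol\mu\|+1)$. So $c_0=1/(2C+2)$ makes the law admissible with probability $1-o(1)$. In both cases
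$$\theta_i=\rho_0U_i,\qquad\rho_0=\frac{c_0\beta^\gamma}{2\sqrt{NL}}\asymp\rho.$$

*The function.* Let $\chi(u)=e^{-u^2}\cos2u$ and
$$f_i(x)=c_1\big[xe^{-x^2}+\rho^s\chi(x/\rho_0)\big].$$
Since $\|\chi(\cdot/\rho_0)\|_{s,\infty,1}\le\rho_0^{-s}\|\chi\|_{s,\infty,1}$, a small constant $c_1$ ensures $f\in\mathcal F_d^s$. Since $\rho^{s-1}\to0$, we have $f_i'\ge c_1/4$ on $[-1/2,1/2]$. The gradient restriction thus holds with probability $1-o(1)$ under both priors. It also holds at the points used in the next case.

*The case $d\rho^s\le\sqrt d\,n^{-\gamma}$.* We adapt the two-point example of Devroye et al. (2016). Compare $\mathbf x=0$ with the law that takes the value $(2n)^{1/p}\mathbf 1/(2\sqrt d)$ with probability $1/(2n)$ and zero otherwise. Both laws belong to $\mathcal P_p$, and the samples satisfy $\mathrm{TV}\le1/2$. The values of $f(\boldsymbol\theta)$ differ by at least a constant times $\sqrt d\,n^{-\gamma}$, so (5.1) applies. For $p=2$, use $\mathcal N(0,\mathbf I)$ and $\mathcal N(\mathbf 1/\sqrt{nd},\mathbf I)$ instead. Pinsker's inequality again gives $\mathrm{TV}\le1/2$.

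*The case $d\rho^s>\sqrt d\,n^{-\gamma}$.* The odd term of $f_i$ has mean zero under both priors. The two prior means of $f(\boldsymbol\theta)$ therefore differ by
$$2c_1d\rho^s\int e^{-u^2}\cos^2(2u)\varphi(u)\,du\asymp d\rho^s.$$
Each $f_i$ is 1-Lipschitz, so the prior standard deviations are $O(\sqrt d\,\rho)$. This is $o(d\rho^s)$, because $\rho\le(nL)^{-\gamma}$.

With probability $1-o(1)$, at most $N$ of the $\xi_j$ are nonzero. On that event, the data can be generated from the $\xi_j$ and from $N$ independent $\mathcal N(\boldsymbol\mu,\mathbf I)$ vectors, whose mean is sufficient for $\boldsymbol\mu$. Hence
$$\mathrm{TV}\le o(1)+d\|g\|_{L^1},\qquad g=(\pi_+-\pi_-)*\mathcal N(0,4L).$$
The transform $\hat g(\zeta)=[\hat\varphi(\zeta-2)+\hat\varphi(\zeta+2)]e^{-2L\zeta^2}$ is supported on $1\le|\zeta|\le3$. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\|g\|_{L^1}\lesssim\|\hat g\|_{L^2}+\|\hat g'\|_{L^2}\lesssim Ld^{-2}.$$
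So $\mathrm{TV}\to0$, and (5.1) completes the proof. ■

**Proof** [Proof of Corollary 9] We have $\sqrt d\,n^{-\gamma}\asymp n^{\alpha/2-\gamma}$ and
$$d\rho^s\asymp\begin{cases}n^{\alpha-s(\alpha/2+\gamma(1-\alpha))}L^{-s\gamma},&\alpha\le1,\\ n^{\alpha-s/2}L^{-s/2},&\alpha>1.\end{cases}$$
Comparing exponents gives (i).

Let $p<2$. Then $\sqrt d\,n^{-\gamma}$ is of larger order than $\sqrt{d/n}$. So $r_p\asymp r_2$ holds exactly when both terms of $r_p$ are $O(d(nL)^{-s/2})$. For the first term this means $s<\alpha+2\gamma$, and for the second it means $\alpha>1$. If $\alpha<1$, each term of $r_p$ exceeds the corresponding term of $r_2$ by a power of $n$. ■

## 6. Limits of coordinatewise correction

Call an estimator *marginal* if it depends on the data only through the ordered list of empirical distributions $n^{-1}\sum_j\delta_{x_{j,i}}$, $i=1,\dots,d$. It may combine these in any way. The estimator of Zhou, Li and Zhang (2023) is marginal. So is any correction built from coordinatewise sample moments, U-statistics, quantiles or trimmed means.

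**Theorem 11** *Let $1<p<2$, $s>1$, $\alpha>0$ and $d=\lceil n^\alpha\rceil$. There is $c>0$ such that, for every large $n$, some $f\in\mathcal F_d^s$ satisfies*
$$\inf_{T\ \mathrm{marginal}}\ \sup_{P\in\mathcal P_p}\mathbb P\Big(|T-f(\boldsymbol\theta)|\ge\frac{c\,d}{(n^{p/4}\log n)^s}\Big)\ge\frac14.$$

**Remark 12** *Combined with the term $\sqrt d\,n^{-\gamma}$ of Theorem 8, this shows that marginal estimators miss the Gaussian rate by a power of $n$ whenever $p<2$. For example, let $s=2$ and $d=n^2$. The minimax rate is then $n/\log n$ for every $p\in(1,2]$. For $p<2$, marginal estimators have worst-case error at least of order $n^{2-p/2}/\log^2n$.*

**Proof** Put $\beta=n^{-p/2}$, $N_0=n\beta$, $V=\beta^{-1/2}/2$ and $\epsilon=1/64$. Note that $N_0$ grows as a power of $n$. For $u\in[0,1]$ define
$$a(u)=\epsilon\beta u,\qquad b(u)=\epsilon(1-\beta)(2-u),\qquad q(u)=\frac{b(u)-a(u)}{N_0}.$$
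Fix $u_1,\dots,u_d\in[0,1]$. Each observation is *heavy* with probability $\beta$ and *light* otherwise. Given its type, its coordinates are independent:

- In a light observation, coordinate $i$ equals $V$ with probability $a(u_i)$, and zero otherwise.
- In a heavy observation, it equals $V$ with probability $b(u_i)$, equals $-N_0V$ with probability $q(u_i)$, and is zero otherwise.

Both types have mean $\theta_i=Va(u_i)=\epsilon n^{-p/4}u_i/2$. Their coordinate variances are at most $1/4$ and $n/4$, respectively. By Jensen's inequality within each type, the $p$-th noise moment in any unit direction is at most $2^{-p}(1+\beta n^{p/2})\le1$. The law therefore belongs to $\mathcal P_p$. The overall frequency $(1-\beta)a(u)+\beta b(u)$ of the value $V$ does not depend on $u$, and this is what hides the mean from a marginal estimator.

Reveal the number $N$ of heavy observations. With probability $1-o(1)$, $|N-N_0|\le\sqrt{N_0\log n}$. Fix such an $N$. The marginal empirical distributions are then independent, and each is determined by the counts of $V$ and $-N_0V$. These two counts have generating function
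$$\Gamma_u(z,z')=[1+a(u)(z-1)]^{n-N}[1+b(u)(z-1)+q(u)(z'-1)]^N.$$

Take complex $u$ with $|u|\le2$, take $|z|=|z'|=1$, and write $y=|z-1|$. Then $|a|\le2\epsilon\beta$, $|b|\le4\epsilon$, $|q|\le6\epsilon/N_0$, and
$$(n-N)a+Nb=\epsilon[2N(1-\beta)+u(N_0-N)].$$
Using $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ and $\operatorname{Re}(z-1)=-y^2/2$, we obtain for large $n$
$$\begin{aligned}\log|\Gamma_u|&\le-\epsilon N(1-\beta)y^2+2\epsilon|N-N_0|y+(2\epsilon^2\beta N_0+16\epsilon^2N)y^2+O(1)\\&\le-\tfrac12\epsilon Ny^2+2\epsilon|N-N_0|y+O(1)\\&\le2\epsilon(N-N_0)^2/N+O(1)\le\log n.\end{aligned}$$
By Cauchy's estimates in $(z,z')$, the probability of each pair of counts is a polynomial in $u$ bounded by $n$ on $|u|\le2$. Its $k$-th coefficient is thus at most $n2^{-k}$ in absolute value.

Let $k_0=\lceil(\alpha+4)\log_2n\rceil$ and $u_i=J_i/k_0$. Here the $J_i$ are independent $\mathrm{Binomial}(k_0,1/2)$ variables, conditioned to be even under one prior and odd under the other. These priors have equal moments of all orders below $k_0$. There are at most $(n+1)^2$ pairs of counts per coordinate. The two laws of the marginal data therefore satisfy
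$$\mathrm{TV}\le o(1)+d(n+1)^2n2^{-k_0}\to0.$$

Finally, $\theta_i=\rho_1J_i\in[0,1]$, where $\rho_1=\epsilon n^{-p/4}/(2k_0)$. For a small constant $c_2$, the function $f_i(x)=c_2\rho_1^se^{-x^2}\cos(\pi x/\rho_1)$ satisfies (2.2). Under the even prior $f(\boldsymbol\theta)\ge c_2d\rho_1^s/e$, and under the odd prior $f(\boldsymbol\theta)\le-c_2d\rho_1^s/e$. Now apply (5.1). ■

## 7. Conclusion

For polynomially growing dimension and a directional $p$-th moment bound, $1<p\le2$, the minimax rate over $\mathcal F_d^s$ is (2.1). The Gaussian rate requires $p=2$ when $\alpha\le1$, and it always requires $p=2$ for marginal estimators. When $\alpha\ge s$, filtering whole observations attains it for every $p>1$.

Our bounds hold at fixed confidence and up to constants, and the noise level is assumed known. We do not know whether the rate can be attained in polynomial time for all $s$ when $\alpha>1$, or whether Theorem 11 is sharp among marginal estimators.

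## 8. Proofs of Key Lemmas

### 8.1. Proof of Lemma 1

(a) Let $\mathbf g$ be an independent standard Gaussian vector. Since $\mathbb E|g_1|^p\ge2^{-p}$,
$$2^{-p}\mathbb E\|\mathbf B\boldsymbol\varepsilon\|^p\le\mathbb E|\langle\mathbf B^T\mathbf g,\boldsymbol\varepsilon\rangle|^p\le\mathbb E\|\mathbf B^T\mathbf g\|^p\le\|\mathbf B\|_F^p.$$

(b) For a unit vector $\mathbf u$, Hölder's inequality gives $|\mathbb Ew\langle\mathbf u,\boldsymbol\varepsilon\rangle|=|\mathbb E(1-w)\langle\mathbf u,\boldsymbol\varepsilon\rangle|\le\beta^\gamma$. Divide by $\mathbb Ew\ge1/2$.

(c) For independent centered variables $Z_j$ and $1\le p\le2$, we have $\mathbb E|\sum Z_j|^p\le2\sum\mathbb E|Z_j|^p$ (von Bahr and Esseen, 1965). Hence $N^\gamma\bar{\boldsymbol\varepsilon}_l/2$ satisfies Assumption 2. Apply this conditionally to the last factor. Then apply (a) with diagonal matrices to the other factors in turn. ■

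### 8.2. Proof of Lemma 2

Let $\omega(y)=(y+\mathrm i)/(y-\mathrm i)$, which has modulus one. On the unit disc define
$$\Phi(z)=\mathbb E\frac{1+z\omega(y)}{1-z\omega(y)}=1+2\sum_{j\ge1}z^j\,\mathbb E\omega(y)^j.$$
Since $\operatorname{Re}\Phi>0$, we can write $\log\Phi(z)=\sum_{k\ge1}b_kz^k$. The function $U=\frac12+\frac1\pi\arg\Phi$ is harmonic with values in $(0,1)$. It is therefore the Poisson integral of a function $U^*$ on the circle with values in $[0,1]$. The Fejér mean of $U^*$ at angle zero is
$$q_0=\frac12+\frac1\pi\sum_{k=1}^{K-1}\Big(1-\frac kK\Big)\operatorname{Im}b_k\in[0,1].$$

*Accuracy.* Put $\epsilon=1/K$ and $r=(1-\epsilon)/(1+\epsilon)$. Direct computation gives
$$\frac{1+r\omega(y)}{1-r\omega(y)}-\mathrm iy=\frac{-\mathrm i\epsilon(1+y^2)}{\epsilon y-\mathrm i}.$$
Thus $|\Phi(r)-\mathrm i\mathbb Ey|\le x|\mathbb Ey|$, where $x=(1+\mathbb Ey^2)/(K|\mathbb Ey|)$. If $x<1$, the angle between $\Phi(r)$ and $\mathrm i\mathbb Ey$ is at most $\arcsin x$. It follows that $|U(r)-1\{\mathbb Ey>0\}|\le x$, a bound that is trivial for $x\ge1$.

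At angle $\phi$, write $S=\sin^2(\phi/2)$. The Fejér kernel is at most
$$\frac1\epsilon\wedge\frac\epsilon S\le\frac{2\epsilon}{\epsilon^2+(1-\epsilon^2)S},$$
which is twice the Poisson kernel at radius $r$. The function $U^*-1\{\mathbb Ey>0\}$ has constant sign. Hence $|q_0-1\{\mathbb Ey>0\}|\le2x$.

*Unbiased estimation.* Expanding the logarithm shows that $q_0=\mathbb E\psi(y_1,\dots,y_K)$, where
$$\psi=\frac12+\frac1\pi\operatorname{Im}\sum_{l=1}^{K-1}\frac{(-1)^{l-1}2^l}{l}\sum_{\substack{j_1,\dots,j_l\ge1\\ j_1+\dots+j_l<K}}\Big(1-\frac{j_1+\dots+j_l}K\Big)\prod_{h=1}^l\omega(y_h)^{j_h}.$$
The absolute values of the coefficients sum to at most $\sum_{k<K}\sum_l2^l\binom{k-1}{l-1}\le3^K$. Also $|\omega'|\le2$ and $|\omega''|\le4$. So $\psi$ and its first two partial derivatives are $O(K^23^K)$.

Let $\mathrm{Maj}$ be the multi-affine polynomial that equals the majority function on $\{0,1\}^5$. Define $\Psi$ by applying $\mathrm{Maj}$ to five copies of $\psi$ on disjoint sets of variables. The derivative bounds follow. By independence, $q=\mathbb P(\mathrm{Binomial}(5,q_0)\ge3)\in[0,1]$. Its distance from $1\{\mathbb Ey>0\}$ is at most $\binom53(2x)^3=80x^3$. ■

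### 8.3. Proof of Lemma 3

*A component with bounded variances.* Let $\mathcal W$ be the set of weights $0\le w\le1\{\|\boldsymbol\varepsilon\|^2\le64d\}$ with $\mathbb Ew\ge1/2$. For every probability vector $\mathbf a$, Lemma 1(a) and Markov's inequality show that
$$w_{\mathbf a}=1\Big\{\sum_ia_i\varepsilon_i^2\le64,\ \|\boldsymbol\varepsilon\|^2\le64d\Big\}\in\mathcal W.$$
The convex set $\{(\mathbb Ew\varepsilon_i^2)_{i\le d}:w\in\mathcal W\}$ must meet $(-\infty,65)^d$. Otherwise a separating hyperplane would give a probability vector $\mathbf a$ with $\sum_ia_i\mathbb Ew\varepsilon_i^2\ge65$ for all $w\in\mathcal W$, which fails for $w_{\mathbf a}$.

So some $w\in\mathcal W$ gives a reweighted law $Q$ with all coordinate variances at most $130$. By Lemma 1(b), its mean $\boldsymbol\vartheta$ satisfies $\|\boldsymbol\vartheta-\boldsymbol\theta\|\le2$.

*Candidates.* For every subset of $\lfloor n_0/4\rfloor$ of the first $n_0$ observations, form the coordinatewise median-of-means with $\lceil16L\rceil$ equal blocks. This gives at most $2^{n_0}$ candidates.

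For the analysis only, mark each observation independently with probability equal to its weight $w$. With probability $1-o(1)$, at least $n_0/4$ observations are marked. Given the marks, the marked observations are i.i.d. from $Q$. Let $\mathbf t^*$ be the candidate formed from the first $\lfloor n_0/4\rfloor$ of them.

In each coordinate, a block mean is within two standard deviations of $\vartheta_i$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $d^{-2}$. Hence $\|\mathbf t^*-\boldsymbol\vartheta\|_\infty\le C\sqrt{L/n}$ with probability $1-o(1)$, for an absolute constant $C$.

Let $\|\cdot\|_*$ be the norm with unit ball $\{\sqrt{L/n}\,\mathbf h+\mathbf h':\|\mathbf h\|_\infty\le1,\ \|\mathbf h'\|\le1\}$. We have shown that $\|\mathbf t^*-\boldsymbol\theta\|_*\le C\vee2$ with probability $1-o(1)$.

*Selection.* For each pair of candidates, choose a functional $\mathbf u$ of dual norm one that attains the $\|\cdot\|_*$ norm of their difference. The unit ball of $\|\cdot\|_*$ contains the Euclidean unit ball, so $\|\mathbf u\|\le1$.

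Let $M(\mathbf u)$ be a median of $\langle\mathbf u,\mathbf x_j\rangle$ over the next $n_0$ observations. By Markov's inequality,
$$\mathbb P\big(|M(\mathbf u)-\langle\mathbf u,\boldsymbol\theta\rangle|>256\big)\le2^{n_0}256^{-n_0/2}=8^{-n_0}.$$
There are at most $4^{n_0}$ functionals, so all these deviations are at most $256$ with probability $1-o(1)$.

Let $\mathbf t$ minimize the score $\max_{\mathbf u}|M(\mathbf u)-\langle\mathbf u,\mathbf t\rangle|$ among the candidates. The distance $\|\mathbf t-\mathbf t^*\|_*$ is at most the sum of the two scores, hence at most $2(256+\|\mathbf t^*-\boldsymbol\theta\|_*)$. So $\|\mathbf t-\boldsymbol\theta\|_*$ is bounded by an absolute constant, which is (3.5). ■

### 8.4. Proof of Lemma 7

In this proof $C$ denotes absolute constants. Condition on the steps before step $k$. Write $\mathbf u=\mathbf u_{k-1}$ and $\tilde{\mathbf u}_k=\mathbf u\odot(\mathbf y_k-\mathbf t)/D$. Since $P(A_k)\ge1/2$, Lemma 1(b) and (3.5) give
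$$\tilde{\mathbf u}_k=\mathbf u\odot\mathbf h+\mathbf u\odot\mathbf h''+\boldsymbol\xi,\qquad\|\mathbf h''\|\le\frac{C_1+2}{D}\le3\sqrt n,\qquad\mathbb E\boldsymbol\xi=0,$$
where $\mathbf h''$ is determined by the past. Because of the clipping, $\|\mathbf u\odot\mathbf h''\|\le3\sqrt d$. The definition of $A_k$ and the bound $K\le2L$ give
$$\mathbb E\|\boldsymbol\xi\|^2\le\frac{(4+2C_1)^2\|\mathbf u\|^2}{D^2\lfloor n_0/K\rfloor}\le C\|\mathbf u\|^2.$$
Thus $\mathbb E\|\tilde{\mathbf u}_k\|^2\le C(\|\mathbf u\|^2+d)$ conditionally. Removing the conditioning and using induction,
$$\mathbb E\|\mathbf u_k\|^2\le\mathbb E\|\tilde{\mathbf u}_k\|^2\le C^kd.\tag{8.1}$$

Clipping changes $\tilde{\mathbf u}_k$ by at most $\sqrt{n/d}\,\|\tilde{\mathbf u}_k\|^2$ in $\ell_1$ norm. For $\|\mathbf c\|_\infty\le1$, it follows that
$$|\langle\mathbf c,\mathbf u_k-\mathbf u\odot\mathbf h\rangle|\le\sqrt{n/d}\,\|\tilde{\mathbf u}_k\|^2+3\sqrt n\,\|\mathbf u\|+|\langle\mathbf c,\boldsymbol\xi\rangle|.$$
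By Assumption 2, the conditional expectation of the last term is at most
$$\frac2D\,\mathbb E\big[|\langle\mathbf c\odot\mathbf u,\boldsymbol\varepsilon\rangle|\ \big|\ \mathbf x\in A_k\big]\le\frac{4\|\mathbf u\|}D\le4\sqrt n\,\|\mathbf u\|.$$
With (8.1), we obtain $\mathbb E|\langle\mathbf c,\mathbf u_k-\mathbf u_{k-1}\odot\mathbf h\rangle|\le C^k\sqrt{nd}$. Finally,
$$\langle\mathbf c,\mathbf u_k-\mathbf h^{\odot k}\rangle=\sum_{l=1}^k\big\langle\mathbf c\odot\mathbf h^{\odot(k-l)},\,\mathbf u_l-\mathbf u_{l-1}\odot\mathbf h\big\rangle.$$
Each vector $\mathbf c\odot\mathbf h^{\odot(k-l)}$ is fixed given the pilot and has sup norm at most one. Summing the preceding bound over $l$ proves the lemma. ■
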